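# A Short Proof that Optimal Switching Is Recursive Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Ludkovski reduced optimal switching with finite horizon to a sequence of optimal stopping problems. The $k$-th problem gives the value with at most $k$ switches, and these values converge to the unrestricted one. We give a short, self-contained proof. It applies to any right-continuous strong Markov process, integrable Borel reward rates, and nonnegative switching costs that are right-continuous along paths and have an integrable supremum. It uses finite backward induction and monotone and dominated convergence. It needs no theory of optimal stopping, no measurable selection and no continuity of the value functions.

We then show that switching at first contact with the barrier is optimal, for finite $k$ when the costs have continuous paths, and for unlimited switching when they are positive constants. For Lipschitz diffusions and rewards with constant costs, we also recover the time-discretization bound at each fixed $k$.

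## 1 Introduction

The operator of a power plant chooses among finitely many regimes, earns a reward that depends on market prices, and pays for each change of regime. Ludkovski's treatment of this problem rests on one result [10, Theorems 1 and 2]. Starting from the value $J^0$ of never switching, let $J^k$ be the value of stopping once and receiving the best available $J^{k-1}$, net of cost. Then $J^k$ is the value of the problem with at most $k$ switches, and it converges to the unrestricted value $J$.

Splitting a strategy at its first switch makes this plausible at once. The work lies in showing that the optimal reward after a random time is a measurable function of the current state, and that actual strategies approach it. The proofs we know obtain this from the continuous-time theory of optimal stopping, applied once for each $k$.

We take the steps in the opposite order. We first solve the switching problem on a dyadic grid, by a finite induction that can be started at any stopping time. Refining the grid increases the value, and every strategy with at most $k$ switches can be postponed onto the grid at a vanishing loss. The increasing limit is therefore a Borel function, it is the value at every stopping time, and it comes with explicit strategies that approach it. The stopping recursion follows from these three facts. The simplification we claim is that this single lemma replaces the optimal stopping theory in the earlier proofs.

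Section 2 sets up the problem and reviews earlier work. Sections 3.1 and 3.2 contain the entire proof of the main result. The remaining results are supplements that this proof does not use: Section 3.3 constructs optimal policies, and Section 4 reproves the discretization estimate [10, Theorem 6]. Section 5 concludes.

## 2 Problem Setup

### 2.1 Assumptions

Fix a horizon $T$, a Borel set $E\subseteq\mathbb R^d$ and regimes $i\in\{0,\dots,M-1\}$, with $M\ge2$. For each $(t,x)\in[0,T]\times E$ we are given a probability $\mathbb P^{t,x}$, a filtration $(\mathcal F_s)$ satisfying the usual conditions, and a right-continuous adapted $E$-valued process $(X_s)_{t\le s\le T}$ with $X_t=x$.

Stopping times take values in $[t,T]$, and $\mathbb E_\sigma$ denotes $\mathbb E^{t,x}[\,\cdot\mid\mathcal F_\sigma]$. Relations between random variables hold almost surely under each $\mathbb P^{t,x}$.

**Assumption 1** (strong Markov property). *For every nonnegative measurable functional $F$ of a time and a path, the function $\Phi(s,y)=\mathbb E^{s,y}F(s,X_{s\vee\cdot})$ is Borel, and $\mathbb E_\sigma F(\sigma,X_{\sigma\vee\cdot})=\Phi(\sigma,X_\sigma)$ for every stopping time $\sigma$.*

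Regime $i$ pays at rate $\psi_i(s,X_s)$, and a switch from $i$ to $j$ costs $C_{i,j}(s,X_s)$. Along the path we omit the argument $X_s$, writing $\psi_i(s)$, $C_{i,j}(s)$, and $f(s,i)$ for $f(s,X_s,i)$. Put
$$g_s=\max_i|\psi_i(s)|,\qquad G=\int_t^Tg_s\,ds,\qquad C^*=\max_{i,j}\sup_sC_{i,j}(s).$$

**Assumption 2.** *The functions $\psi_i$ and $C_{i,j}\ge0$ are Borel, the paths $s\mapsto C_{i,j}(s)$ are right-continuous, and $G$ and $C^*$ are integrable under each $\mathbb P^{t,x}$.*

Only switches before $T$ are charged, as in [10, (2.4)], so we set $C_{i,j}(T,\cdot)=0$. By constant costs we mean costs that are constant before $T$.

Both assumptions are in force throughout. They cover the setting of [10]. There $X$ is the unique strong solution of a stochastic differential equation, for which Assumption 1 is standard [8, Chapter 21]. The rewards there have square-integrable suprema, and the costs are positive constants. We do not need ellipticity, a Brownian filtration, continuous rewards or a triangle inequality for the costs.

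### 2.2 Strategies and the Control Problem

A *start* is a pair $(\sigma,\xi)$ consisting of a stopping time and an $\mathcal F_\sigma$-measurable regime. A *strategy* from $(\sigma,\xi)$ is a sequence of starts $u=(\tau_\ell,\xi_\ell)_{\ell\ge0}$ such that:

- $(\tau_0,\xi_0)=(\sigma,\xi)$ and $\tau_0\le\tau_1\le\cdots$;
- $\xi_{\ell+1}\ne\xi_\ell$ on $\{\tau_{\ell+1}<T\}$;
- almost surely, $\tau_\ell=T$ for all large $\ell$.

Let $\mathcal U^\infty(\sigma,\xi)$ be the set of these strategies. Let $\mathcal U^k(\sigma,\xi)$ be the subset with $\tau_{k+1}=T$, that is, with at most $k$ switches. The reward of $u$ is
$$H(u)=\sum_{\ell\ge0}\Big(\int_{\tau_\ell}^{\tau_{\ell+1}}\psi_{\xi_\ell}(s)\,ds-C_{\xi_\ell,\xi_{\ell+1}}(\tau_{\ell+1})\Big).\tag{2.1}$$
We always have $H(u)\le G$, and for finite $k$ we have $|H(u)|\le G+kC^*$ on $\mathcal U^k$. The values of the switching problems are
$$J(t,x,i)=\sup_{u\in\mathcal U^\infty(t,i)}\mathbb E^{t,x}H(u),\qquad \overline{J^k}(\sigma,\xi)=\operatorname*{ess\,sup}_{u\in\mathcal U^k(\sigma,\xi)}\mathbb E_\sigma H(u).$$

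With the intervention operator $\mathcal Mf(t,x,i)=\max_{j\ne i}\{f(t,x,j)-C_{i,j}(t,x)\}$, the recursive stopping problems are
$$
\begin{aligned}
J^0(t,x,i)&=\mathbb E^{t,x}\int_t^T\psi_i(s)\,ds,\\
J^k(t,x,i)&=\sup_\tau\,\mathbb E^{t,x}\Big[\int_t^\tau\psi_i(s)\,ds+\mathcal MJ^{k-1}(\tau,i)\Big].
\end{aligned}\tag{2.2}
$$
The second line makes sense only if $J^{k-1}$ is measurable. This is part of what we prove.

### 2.3 Relation to Existing Literature

In [10], whose journal version is [4], each level of (2.2) is treated as a Snell envelope. This draws on the aggregation of supermartingale families, the continuity of the envelope and the optimality of the first contact time. The identification of the functions (2.2) with these envelopes is asserted without proof, and the limit in $k$ is taken along an optimal unrestricted strategy whose existence is assumed. Djehiche, Hamadène and Popier [6] give a complete Snell-envelope treatment, including non-Markov data in a Brownian filtration. Martyr [12] allows signed costs. Bayraktar and Egami [2, Appendix A], like Carmona and Dayanik [3] for multiple stopping, combine essential suprema with the optimal stopping theory of Markov processes.

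The shortest reduction of multiple to single stopping that we know is that of Kobylanski, Quenez and Rouy-Mironescu [9]. It avoids aggregation, but it is an identity between families of random variables. To reach (2.2) from it, one must still show that these families are measurable functions of the state.

The closest in method is Ano [1], who treats multiple stopping of one-dimensional diffusions and uses a Bermudan grid to avoid measurable selection in one of the two inequalities. There, measurability comes from Markovian Snell envelopes, the other inequality from freezing the past, and the convergence of the grid values from Lipschitz and Hölder estimates. Lemma 1 below makes all three steps unnecessary for the switching problem.

Our individual devices are known. Monotone dyadic approximation is classical for a single stopping time [14, Chapter III]. Rounding and truncating switching strategies both appear in Gassiat, Kharroubi and Pham [7], and the split at the first switch is the standard one. Section 3.3 uses approximate contact times in the manner of Maingueneau [11], and the replacement of a stopping time by its maximum with a later one, as in [9]. What we add is the arrangement, in which the grid supplies measurability and both inequalities at all stopping times.

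## 3 Recursive Optimal Stopping

### 3.1 Dynamic Programming on a Grid

Fix $n$ and put $h_n=2^{-n}T$. For $t<T$, let $t^+$ be the first multiple of $h_n$ strictly after $t$, and let $T^+=T$. Set $v_n^{-1}=-\infty$. For $k\ge0$, set $v_n^k(T,\cdot,\cdot)=0$ and, working backward through the cells of the grid,
$$v_n^k(t,x,i)=\mathbb E^{t,x}\Big[\int_t^{t^+}\psi_i(s)\,ds+\big(v_n^k\vee\mathcal Mv_n^{k-1}\big)(t^+,i)\Big].\tag{3.1}$$
By Assumption 1 and $C_{i,j}\ge0$, induction over the cells shows that $v_n^k$ is Borel and
$$|v_n^k(t,x,i)|\le\mathbb E^{t,x}\int_t^Tg_s\,ds.\tag{3.2}$$
In particular, $|v_n^k(\sigma,\xi)|\le\mathbb E_\sigma\int_\sigma^Tg_s\,ds$ at every start.

**Lemma 1.** *For each finite $k$, the functions $v_n^k$ increase with $n$ to a finite Borel function $v^k$. For every start $(\sigma,\xi)$:*

*(a) for each $n$ there is $\hat u_n\in\mathcal U^k(\sigma,\xi)$ with $\mathbb E_\sigma H(\hat u_n)=v_n^k(\sigma,\xi)$;*

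*(b) every $u\in\mathcal U^k(\sigma,\xi)$ satisfies $\mathbb E_\sigma H(u)\le v^k(\sigma,\xi)$.*

*Proof.* Let $\sigma_0=\sigma$ and $\sigma_{m+1}=\sigma_m^+$. These are stopping times, and $\sigma_{2^n}=T$. Call $u\in\mathcal U^k(\sigma,\xi)$ an *$n$-strategy* if its switches before $T$ occur at the dates $\sigma_1,\sigma_2,\dots$, at most one per date.

For such a strategy, let $i_m$ and $k_m$ be the regime and the number of switches left after the decision at $\sigma_m$. Both are $\mathcal F_{\sigma_m}$-measurable. Put $V_m=v_n^{k_m}(\sigma_m,i_m)$, and let $R_m$ be $\int_{\sigma_m}^{\sigma_{m+1}}\psi_{i_m}(s)\,ds$ less any cost paid at $\sigma_{m+1}$. At that date the strategy either stays or switches once, so
$$\mathbb E_{\sigma_m}[R_m+V_{m+1}]\le\mathbb E_{\sigma_m}\Big[\int_{\sigma_m}^{\sigma_{m+1}}\psi_{i_m}(s)\,ds+\big(v_n^{k_m}\vee\mathcal Mv_n^{k_m-1}\big)(\sigma_{m+1},i_m)\Big]=V_m.$$
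The equality is (3.1) together with Assumption 1. Summing over $m$ gives $\mathbb E_\sigma H(u)\le v_n^k(\sigma,\xi)$. Equality holds for the $n$-strategy $\hat u_n$ that always makes a maximizing choice, with ties broken in a fixed order. This proves (a).

An $n$-strategy is also an $(n+1)$-strategy. Taking $\sigma=t$ therefore gives $v_n^k\le v_{n+1}^k$ everywhere. The limit $v^k$ is Borel and obeys (3.2).

For (b), keep the regimes of $u$ and postpone its times to
$$\tau_0^{(n)}=\sigma,\qquad\tau_\ell^{(n)}=\big(\tau_\ell\vee\tau_{\ell-1}^{(n)}\big)^+.$$
This gives an $n$-strategy $u^{(n)}$ with $\tau_\ell\le\tau_\ell^{(n)}\le\tau_\ell+\ell h_n$. Only the first $k+1$ terms of (2.1) can be nonzero, and the costs are right-continuous, so $H(u^{(n)})\to H(u)$. The convergence is dominated by $G+kC^*$. Hence $\mathbb E_\sigma H(u)=\lim_n\mathbb E_\sigma H(u^{(n)})\le v^k(\sigma,\xi)$. □

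### 3.2 Switching as Iterated Stopping

Lemma 1 says that $v^k$ is the value of the problem with at most $k$ switches. It remains to see that $v^k$ obeys the recursion.

**Theorem 1.** *Under Assumptions 1 and 2, the recursion (2.2) defines finite Borel functions $J^k$, $k=0,1,\dots$, and*
$$J^k(t,x,i)=\sup_{u\in\mathcal U^k(t,i)}\mathbb E^{t,x}H(u).$$
*Moreover, $J^k(\sigma,X_\sigma,\xi)=\overline{J^k}(\sigma,\xi)$ for every start $(\sigma,\xi)$.*

*Proof.* By Lemma 1, $v^k$ has all the stated properties, so we show by induction that $J^k=v^k$. For $k=0$ no switch is possible and this is immediate.

Let $k\ge1$ and suppose $J^{k-1}=v^{k-1}$. A strategy $u\in\mathcal U^k(\sigma,\xi)$ consists of a first switch $(\tau_1,\xi_1)$ and an arbitrary continuation $u'\in\mathcal U^{k-1}(\tau_1,\xi_1)$, and
$$H(u)=\int_\sigma^{\tau_1}\psi_\xi(s)\,ds-C_{\xi,\xi_1}(\tau_1)+H(u').\tag{3.3}$$
Write $Z(\tau)=\int_\sigma^\tau\psi_\xi(s)\,ds+\mathcal MJ^{k-1}(\tau,\xi)$. Conditioning (3.3) on $\mathcal F_{\tau_1}$ and applying Lemma 1(b) to $u'$ gives
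$$\mathbb E_\sigma H(u)\le\mathbb E_\sigma Z(\tau_1).\tag{3.4}$$

Conversely, given a stopping time $\tau\ge\sigma$, take $\tau_1=\tau$ and let $\xi_1$ be the least regime attaining $\mathcal MJ^{k-1}(\tau,\xi)$. Continue with the strategy $\hat u_n\in\mathcal U^{k-1}(\tau,\xi_1)$ of Lemma 1(a). By (3.3) and monotone convergence, the conditional expected rewards of these strategies increase to $\mathbb E_\sigma Z(\tau)$. Lemma 1(b) then gives
$$\mathbb E_\sigma Z(\tau)\le v^k(\sigma,\xi).\tag{3.5}$$

Take $(\sigma,\xi)=(t,i)$ and expectations. The supremum over $u$ in (3.4) gives $v^k\le J^k$, and the supremum over $\tau$ in (3.5) gives $J^k\le v^k$. □

Inequalities (3.4) and (3.5) also give the conditional form of the recursion, $J^k(\sigma,\xi)=\operatorname{ess\,sup}_{\tau\ge\sigma}\mathbb E_\sigma Z(\tau)$, which is [10, (3.9)]. We now remove the bound on the number of switches.

**Theorem 2.** *Under Assumptions 1 and 2, $J^k\uparrow J$ pointwise. Moreover, $J(\sigma,X_\sigma,\xi)=\overline{J^\infty}(\sigma,\xi)$ for every start.*

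*Proof.* By Theorem 1 and (3.2), the $J^k$ increase to a finite limit $J^\infty\le J$, and $J^\infty(\sigma,\xi)\le\overline{J^\infty}(\sigma,\xi)$. Take any $u\in\mathcal U^\infty(\sigma,\xi)$. Since costs are nonnegative, discarding its switches after the $k$-th loses at most $2\int_{\tau_{k+1}}^Tg_s\,ds$. Hence
$$\mathbb E_\sigma H(u)\le J^k(\sigma,\xi)+2\,\mathbb E_\sigma\int_{\tau_{k+1}}^Tg_s\,ds.$$
The last term tends to zero by dominated convergence. Thus $\mathbb E_\sigma H(u)\le J^\infty(\sigma,\xi)$, which gives both reverse inequalities. □

This completes the proof of the main result.

### 3.3 Optimal Policies

An optimal policy of barrier type is obtained in [10] as a by-product of the proof of Theorem 1. We derive it too, again without quoting optimal stopping theory. In this section $0\le k\le\infty$, with $J^\infty=J$ and $\infty-1=\infty$.

**Assumption 3.** *On $[t,T)$, each $C_{i,j}(\cdot)$ agrees with a process $c_{i,j}$ that is continuous on $[t,T]$. If $k=\infty$, the costs for $i\ne j$ are positive constants.*

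Let $a(\cdot)$ be the modulus of continuity of $s\mapsto\int_t^sg_r\,dr$, and let $b(\cdot)$ be the largest of the moduli of the $c_{i,j}$, $i\neq j$. Put $\omega=2a+kb$, where $\infty\cdot0=0$. Then $\omega(T)$ is integrable, and $\omega(h)\downarrow0$ as $h\downarrow0$.

**Lemma 2.** *Under Assumption 3, for stopping times $\sigma\le\tau$,*
$$0\le J^k(\sigma,i)-\mathbb E_\sigma\Big[\int_\sigma^\tau\psi_i(s)\,ds+J^k(\tau,i)\Big]\le\mathbb E_\sigma\,\omega(\tau-\sigma).\tag{3.6}$$
*There is a right-continuous adapted process that equals $J^k(\sigma,i)$ at every stopping time $\sigma$.*

*Proof.* Let $k$ be finite. For the first inequality, stay in regime $i$ until $\tau$, follow $\hat u_n\in\mathcal U^k(\tau,i)$, and let $n\to\infty$. For the second, replace the times $\tau_\ell$ of any $u\in\mathcal U^k(\sigma,i)$ by $\tau_\ell\vee\tau$. The resulting $u'\in\mathcal U^k(\tau,i)$ has the same regime as $u$ after $\tau$, and each cost rises by at most $b(\tau-\sigma)$. So
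$$H(u)\le\int_\sigma^\tau\psi_i(s)\,ds+H(u')+\omega(\tau-\sigma),$$
and Theorem 1 gives (3.6). The case $k=\infty$ follows from Theorem 2, since then $b=0$.

Let $Y^n$ vanish at $T$ and, on each cell $[r,r^+)$ of the $n$-th grid, equal a right-continuous version of the martingale $s\mapsto\mathbb E_sJ^k(r^+,i)$. Let $L^n_s=\mathbb E_s\,\omega(h_n)$, also taken right-continuous. Optional sampling and (3.6) give
$$|Y^n_\sigma-J^k(\sigma,i)|\le2L^n_\sigma$$
for every stopping time $\sigma$. By right-continuity, $|Y^n-Y^m|\le2L^n+2L^m$ at all times simultaneously. Doob's inequality gives $\mathbb P(\sup_sL^n_s>\delta)\le\mathbb E\,\omega(h_n)/\delta\to0$. A subsequence of $(Y^n)$ therefore converges uniformly almost surely, and its limit is the required process. □

From now on $J^k(s,i)$ denotes this version. For $k\ge1$, the gap to the barrier is
$$D^{k,i}_s=J^k(s,i)-\mathcal MJ^{k-1}(s,i).$$
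It is right-continuous and vanishes at $T$. It is nonnegative by (3.5) with $\tau=\sigma$, and by passage to the limit when $k=\infty$.

**Lemma 3.** *Under Assumption 3, for $k\ge1$ and any stopping time $\sigma$, the time $\theta=\inf\{s\ge\sigma:D^{k,i}_s=0\}$ is a stopping time, and*
$$J^k(\sigma,i)=\mathbb E_\sigma\Big[\int_\sigma^\theta\psi_i(s)\,ds+\mathcal MJ^{k-1}(\theta,i)\Big].$$

*Proof.* Write $D=D^{k,i}$. The stopping times $\theta_m=\inf\{s\ge\sigma:D_s<1/m\}$ satisfy $D_{\theta_m}\le1/m$ and increase to a stopping time $\theta'\le\theta$. Between $\theta_m$ and $\theta'$, apply the first inequality of (3.6) to $J^k(\cdot,i)$ and the second to each $J^{k-1}(\cdot,j)$. Since $C_{i,j}(\theta')\le C_{i,j}(\theta_m)+b(\theta'-\theta_m)$, we obtain
$$\mathbb ED_{\theta'}\le\mathbb ED_{\theta_m}+2\,\mathbb E\,\omega(\theta'-\theta_m)\longrightarrow0.$$
Thus $\theta=\theta'$ and $D_\theta=0$.

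For $\tau\ge\sigma$, put $f(\tau)=\mathbb E\big[\int_\sigma^\tau\psi_i(s)\,ds+J^k(\tau,i)\big]$. By (3.6),
$$0\le f(\tau)-f(\tau')\le\mathbb E\,\omega(\tau'-\tau)\qquad\text{for }\tau\le\tau'.\tag{3.7}$$
Lemma 1(a), together with Theorem 2 if $k=\infty$, provides strategies $u_n\in\mathcal U^k(\sigma,i)$, each with a bounded number of switches, such that $\mathbb EH(u_n)\to f(\sigma)$. Let $\rho_n$ be the first switching time of $u_n$. By (3.4) and the monotonicity of $J^k$ in $k$,
$$\mathbb EH(u_n)\le f(\rho_n)-\mathbb ED_{\rho_n}\le f(\rho_n)\le f(\sigma).$$
Hence $f(\rho_n)\to f(\sigma)$ and $\mathbb ED_{\rho_n}\to0$.

For each $m$ we have $\mathbb P(\rho_n<\theta_m)\le m\,\mathbb ED_{\rho_n}\to0$, so $\rho_n\wedge\theta\to\theta$ in probability. Now (3.7) yields
$$f(\theta)=\lim_nf(\rho_n\wedge\theta)\ge\lim_nf(\rho_n)=f(\sigma).$$
The first inequality of (3.6) is therefore an equality at $\tau=\theta$. Since $D_\theta=0$, this is the claim. □

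**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $(\tau_0,\xi_0)=(\sigma,\xi)$ be a start. For $0\le\ell<k$, put*
$$\tau_{\ell+1}=\inf\big\{s\ge\tau_\ell:\ J^{k-\ell}(s,\xi_\ell)=\mathcal MJ^{k-\ell-1}(s,\xi_\ell)\big\},$$
*and let $\xi_{\ell+1}$ be the least regime attaining $\mathcal MJ^{k-\ell-1}(\tau_{\ell+1},\xi_\ell)$. Make no other switches. This defines a strategy $u^*\in\mathcal U^k(\sigma,\xi)$ with $\mathbb E_\sigma H(u^*)=J^k(\sigma,\xi)$.*

*Proof.* Let $H_\ell$ be the sum of the first $\ell$ terms of (2.1). Applying Lemma 3 successively at $\tau_0,\tau_1,\dots$, separately on each value of the current regime, gives
$$J^k(\sigma,\xi)=\mathbb E_\sigma\big[H_\ell+J^{k-\ell}(\tau_\ell,\xi_\ell)\big]\tag{3.8}$$
for every finite $\ell\le k$. If $k$ is finite, take $\ell=k$.

If $k=\infty$, then (3.2) and (3.8) bound the expected cost of the first $\ell$ switches by $2\,\mathbb EG$. The total cost is therefore integrable. Since the costs are positive constants, only finitely many switches occur before $T$. It follows that $H_\ell\to H(u^*)$ in $L^1$ and $\mathbb E|J(\tau_\ell,\xi_\ell)|\le\mathbb E\int_{\tau_\ell}^Tg_s\,ds\to0$. Let $\ell\to\infty$ in (3.8). □

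**Remark 1.** As in [10], the contact times are defined through right-continuous versions. Two optional processes that agree almost surely at every stopping time are indistinguishable [5, IV.86]. So these times are also the entrance times of $(s,X_s)$ into the Borel sets $\{J^{k-\ell}=\mathcal MJ^{k-\ell-1}\}$ for the current regime. Nothing above uses this fact.

## 4 Discretization Error

Postponing switches also bounds the error of the discrete scheme in [10], without propagating estimates from one level $k$ to the next.

In this section $X$ solves a time-homogeneous stochastic differential equation on $\mathbb R^d$ with globally Lipschitz coefficients and $X_0=x$. The rewards $\psi_i=\psi_i(x)$ are Lipschitz with constant $\Lambda$, and the costs are nonnegative constants. Let $h=T/N$ and $t_m=mh$, and let $X^h$ be the Euler scheme, held constant on each $[t_m,t_{m+1})$. We use the standard estimates [13, Chapter 7], valid for every $p\ge1$:
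$$\big\|\sup_s|X_s|\big\|_p<\infty,\qquad\sup_s\|X_s-X^h_s\|_p\le K_p\sqrt h.\tag{4.1}$$

The scheme is $Y_N^{k,i}=0$ and
$$Y_m^{k,i}=\Big(h\,\psi_i(X^h_{t_m})+\mathbb E_{t_m}Y_{m+1}^{k,i}\Big)\vee\max_{j\ne i}\big(Y_m^{k-1,j}-C_{i,j}\big),\tag{4.2}$$
where the second term is omitted for $k=0$.

**Theorem 4.** *In this setting, for each $p\ge1$ there is a constant $K$, independent of $h$ and of the finite level $k$, such that*
$$\max_{m,i}\big\|J^k(t_m,X_{t_m},i)-Y_m^{k,i}\big\|_p\le K\big(\sqrt h+kh\big).$$

*Proof.* Let $H^h$ be (2.1) with $X^h$ in place of $X$. For every strategy in $\mathcal U^k$,
$$|H-H^h|\le R:=\Lambda\int_0^T|X_s-X^h_s|\,ds.$$

Consider the strategies in $\mathcal U^k(t_m,i)$ whose times all lie on the grid, now allowing immediate and simultaneous switches. For $m<N$, such a strategy switches at once on the $\mathcal F_{t_m}$-event $\{\tau_1=t_m\}$ and waits until $t_{m+1}$ on its complement. These are the two terms of (4.2). By induction on $k+N-m$, the variable $Y_m^{k,i}$ is the maximum of $\mathbb E_{t_m}H^h$ over these strategies.

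Rounding the times of any $u\in\mathcal U^k(t_m,i)$ up to the grid changes its regime on a set of length at most $kh$ and does not increase its costs. By Theorem 1,
$$-\mathbb E_{t_m}R\le J^k(t_m,X_{t_m},i)-Y_m^{k,i}\le\mathbb E_{t_m}\Big[R+2kh\sup_sg_s\Big].$$
Take $L^p$ norms and apply (4.1). □

For fixed $k$ this is the rate $\sqrt h$ of [10, Theorem 6]. The corresponding rate for unlimited switching is proved in [7], also by rounding.

## 5 Conclusion

The reduction of optimal switching to recursive optimal stopping follows from two properties of strategies: they can be postponed onto a grid, and they can be split at the first switch. Regularity of the value processes is needed only to construct an optimal policy, and it then follows from the single estimate (3.6). The argument uses the fact that switching does not affect the price process. We have not treated controlled dynamics, non-Markov data or negative costs, for which see [7], [6] and [12] respectively.

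## References

[1] K. Ano. Multiple stopping problems for one-dimensional Itô diffusions. Preprint, arXiv:2612.43134, 2026.

[2] E. Bayraktar and M. Egami. On the one-dimensional optimal switching problem. *Math. Oper. Res.*, 35(1):140–159, 2010.

[3] R. Carmona and S. Dayanik. Optimal multiple stopping of linear diffusions. *Math. Oper. Res.*, 33(2):446–460, 2008.

[4] R. Carmona and M. Ludkovski. Pricing asset scheduling flexibility using optimal switching. *Appl. Math. Finance*, 15(5–6):405–447, 2008.

[5] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential*. North-Holland, Amsterdam, 1978.

[6] B. Djehiche, S. Hamadène, and A. Popier. A finite horizon optimal multiple switching problem. *SIAM J. Control Optim.*, 48(4):2751–2770, 2009.

[7] P. Gassiat, I. Kharroubi, and H. Pham. Time discretization and quantization methods for optimal multiple switching problem. *Stochastic Process. Appl.*, 122(5):2019–2052, 2012.

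[8] O. Kallenberg. *Foundations of Modern Probability*. Springer, New York, second edition, 2002.

[9] M. Kobylanski, M.-C. Quenez, and E. Rouy-Mironescu. Optimal multiple stopping time problem. *Ann. Appl. Probab.*, 21(4):1365–1399, 2011.

[10] M. Ludkovski. *Optimal Switching with Applications to Energy Tolling Agreements*. PhD thesis, Princeton University, 2005.

[11] M. A. Maingueneau. Temps d'arrêt optimaux et théorie générale. In *Séminaire de Probabilités XII*, volume 649 of *Lecture Notes in Mathematics*, pages 457–467. Springer, Berlin, 1978.

[12] R. Martyr. Finite-horizon optimal multiple switching with signed switching costs. *Math. Oper. Res.*, 41(4):1432–1447, 2016.

[13] G. Pagès. *Numerical Probability*. Springer, Cham, 2018.

[14] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, New York, 1978.
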